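# When Is the Optimal Conversion from Rényi Differential Privacy to $f$-Differential Privacy Tight?

Claude

*Autonomous unpublished manuscript*

## Abstract

We answer a question left open by Riess et al. (2026): for which mechanisms does the optimal black-box conversion of a Rényi Differential Privacy (RDP) profile recover the true privacy guarantee, exactly or nearly? We treat all mechanisms whose RDP profile is finite at every order, and take the exact profile as the input. We obtain necessary and sufficient conditions at three levels of accuracy.

The conversion is exact if and only if the profile equals its 2-cut and an explicit function of the trade-off curve, its *tangent order*, is monotone. It loses at most a constant factor in $\delta(\varepsilon)$ if and only if both conditions hold up to constant factors. It loses at most a factor polylogarithmic in $1/\delta$ if and only if, up to such factors, $\varepsilon\delta(\varepsilon)$ is log-concave and the worst-case Hellinger and total variation distances agree.

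In particular, with unrestricted real scores, the conversion is exact for the exponential mechanism and for Gaussian and Laplace threshold tests. Our proofs identify the range and the inverse of the conversion.

## 1 Introduction

Many private algorithms are analyzed with RDP (Mironov, 2017), while their guarantees are best interpreted through the trade-off functions of $f$-DP (Dong et al., 2022). Passing from one to the other requires a conversion rule. Building on Balle et al. (2020) and Asoodeh et al. (2021), Riess et al. (2026) proved a conjecture of Zhu et al. (2022) that identifies the best such rule, $\rho\mapsto f_\rho$.

The best rule can still be far from the truth for a given mechanism. Riess et al. show that it is exact for Randomized Response, observe a gap for the Gaussian mechanism, and ask for classes of mechanisms on which it is near-optimal. Other comparisons concern particular settings. Chen et al. (2026) find the optimal conversion from zero-concentrated DP (zCDP) to Gaussian DP. Bok (2026) shows that RDP accounting can outperform accounting with dominating pairs for fixed-size-batch DP-SGD.

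In this work, we characterize tightness for arbitrary mechanisms with a finite RDP profile. The input to the conversion is always the mechanism's exact profile, so we measure only the loss caused by converting.

Our main contribution is a criterion at each of three levels: exactness (Theorem 5.1), a constant factor in $\delta$ (Theorem 5.2), and a polylogarithmic factor in $\delta$ (Theorem 6.2). The first two show that the loss has two sources. One is the shape of the trade-off curve. The other is the part of the Rényi divergence that no binary test detects. The third shows that, for $\varepsilon\ge2$, converting amounts to taking the log-concave envelope of $\varepsilon\delta(\varepsilon)$, up to a factor $O(\log^2(1/\delta))$ that cannot be improved.

All three criteria rest on a description of the curves that the conversion can produce (Theorem 4.3). We also use classical ideas: sign-change arguments for moment problems (Karlin and Studden, 1966) and convexity with respect to a two-parameter family of curves (Beckenbach, 1937).

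## 2 Preliminaries

### 2.1 Mechanisms and Trade-off Functions

The *pairs* of a mechanism $\mathcal M$ are its output distributions $(P,Q)$ on adjacent datasets. Adjacency is symmetric. Let $D_\tau$ be the Rényi divergence and let $E_\gamma(P\|Q)=\sup_S\{P(S)-\gamma Q(S)\}$. Taking suprema over the pairs of $\mathcal M$, define its *exact profile* and its privacy profile by

$$\rho_{\mathcal M}(\tau)=\sup D_\tau(P\|Q)\quad(\tau\ge\tfrac12),\qquad \delta_{\mathcal M}(\varepsilon)=\sup E_{e^\varepsilon}(P\|Q)\quad(\varepsilon\ge0).$$

**Standing assumption.** Every mechanism satisfies $0<\rho_{\mathcal M}(\tau)<\infty$ for all $\tau\in[\frac12,\infty)$. Positivity excludes only perfect privacy. Finiteness holds, for example, under pure DP or zCDP.

For a trade-off function $f$, we write $p=1-f$ for its power function. A pair *satisfies* $f$ if every test that rejects with probability $\alpha$ under $Q$ rejects with probability at most $p(\alpha)$ under $P$.

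We call $f$ *proper* if it is symmetric, $f(0)=1$, and $f\not\equiv1-\alpha$. Then $p$ is a concave increasing bijection of $[0,1]$ with $p(\alpha)>\alpha$ on $(0,1)$. Its graph is invariant under $(\alpha,p)\mapsto(1-p,1-\alpha)$.

Put $\delta_f(\varepsilon)=\max_\alpha\{p(\alpha)-e^\varepsilon\alpha\}$. A pair satisfies a symmetric $f$ if and only if $E_{e^\varepsilon}\le\delta_f(\varepsilon)$ in both directions for all $\varepsilon\ge0$ (Dong et al., 2022). We denote by $f_{\mathcal M}$ the largest trade-off function satisfied by all pairs of $\mathcal M$, so that $\delta_{f_{\mathcal M}}=\delta_{\mathcal M}$.

### 2.2 The Optimal Conversion

For $\rho:[\frac12,\infty)\to[0,\infty]$, let $\mathcal S_\rho$ be the set of pairs with $D_\tau\le\rho(\tau)$ in both directions at every order.

**Theorem 2.1 (Riess et al., 2026).** *The largest trade-off function satisfied by every pair in $\mathcal S_\rho$ is the symmetric function $f_\rho$ given by*

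$$1-f_\rho(\alpha)=\max\{p:(\mathrm{Bern}(p),\mathrm{Bern}(\alpha))\in\mathcal S_\rho\}.$$

We write $\delta_\rho=\delta_{f_\rho}$. For $\rho=\rho_{\mathcal M}$, we have $f_\rho\le f_{\mathcal M}$ and $\delta_\rho\ge\delta_{\mathcal M}$, and both trade-off functions are proper.

### 2.3 Rényi Divergences as Integrals

For $\gamma>0$ and $\tau\in\mathbb R$, define

$$H_{P,Q}(\gamma)=E_\gamma(P\|Q)-(1-\gamma)_+\in[0,1],\qquad F_\tau(P,Q)=\int_0^\infty H_{P,Q}(\gamma)\,\gamma^{\tau-2}\,d\gamma .$$

The integral representation of $f$-divergences (Sason and Verdú, 2016) gives

$$F_\tau(P,Q)=\frac{e^{(\tau-1)D_\tau(P\|Q)}-1}{\tau(\tau-1)}\quad(\tau>0),\qquad F_\tau(P,Q)=F_{1-\tau}(Q,P).$$

Such expressions are read as limits at $\tau=1$. Accordingly, we encode a profile by

$$\Psi_\rho(\tau)=\Psi_\rho(1-\tau)=\frac{e^{(\tau-1)\rho(\tau)}-1}{\tau(\tau-1)}\qquad(\tau\ge\tfrac12).$$

A pair lies in $\mathcal S_\rho$ if and only if $F_\tau\le\Psi_\rho(\tau)$ for all real $\tau$. For $\rho=\rho_{\mathcal M}$, the function $\Psi_\rho$ is the supremum of $F_\tau$ over the pairs of $\mathcal M$, and is therefore convex.

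### 2.4 Bernoulli Pairs and 2-Cuts

A *Bernoulli pair* is $B=(\mathrm{Bern}(p),\mathrm{Bern}(\alpha))$ with $0<\alpha<p<1$. We parametrize it by its likelihood ratios

$$u=\frac p\alpha\in(1,\infty),\qquad v=\frac{1-p}{1-\alpha}\in(0,1),\qquad\text{so that}\quad \alpha=\frac{1-v}{u-v}.$$

On $[v,u]$, the function $E_\gamma(B)=p-\gamma\alpha$ is the chord of $(1-\gamma)_+$. Thus $H_B$ is a tent supported on $[v,u]$ with its peak at $1$. This gives three facts.

* **(B1)** $F_\tau(B)$ is continuous in $(\tau,u,v)$, strictly increasing in $u$, and strictly decreasing in $v$. It tends to $0$ as $u\downarrow1$ or $v\uparrow1$. As $(u,v)\to(\infty,0)$, it tends to the value corresponding to infinite Rényi divergence.
* **(B2)** $F_\tau(B)\le u^\tau$ for $\tau\ge2$, and $F_\tau(B)^{1/\tau}\to u$ as $\tau\to\infty$.
* **(B3)** $F_\tau(B)$ is invariant under $(u,v,\tau)\mapsto(1/v,1/u,1-\tau)$.

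For a proper $f$, let $B_\alpha=(\mathrm{Bern}(p(\alpha)),\mathrm{Bern}(\alpha))$. The *2-cut* of $f$ is the profile $\rho_f$ encoded by

$$\Psi_f(\tau)=\sup_{0<\alpha<1}F_\tau(B_\alpha).$$

Since $F_\tau$ is convex and lower semicontinuous in $(\alpha,p)$, the profile $\rho_{f_{\mathcal M}}$ is the worst-case divergence of a binary test applied to $\mathcal M$, as in Balle et al. (2020). In particular, $\rho_{f_{\mathcal M}}\le\rho_{\mathcal M}$.

**Lemma 2.2 (Few Outcomes).** *If a pair with $m$ outcomes satisfies a proper $f$, then $F_\tau(P,Q)\le(m-1)\Psi_f(\tau)$ for all $\tau$.*

*Proof.* Order the outcomes by decreasing likelihood ratio. The supremum defining $E_\gamma$ is attained by the empty set, the whole space, or one of $m-1$ initial segments $S_i$. With $\alpha_i=Q(S_i)$, we have $P(S_i)\le p(\alpha_i)$. Hence $H_{P,Q}\le\sum_iH_{B_{\alpha_i}}$, where terms with $\alpha_i\in\{0,1\}$ are omitted. Integrating proves the claim. ∎

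## 3 Inverting the Conversion

We first show that the curves $\tau\mapsto F_\tau(B)$ play the role for RDP profiles that straight lines play for convex functions.

**Lemma 3.1 (Sign Changes).**

*(a) Let $B$ be a Bernoulli pair, $(P,Q)$ any pair, and $\tau_1<\tau_2<\tau_3$. If $F_\tau(P,Q)\le F_\tau(B)$ at $\tau_1$ and $\tau_3$, then the same holds at $\tau_2$.*

*(b) Let $B_1,B_2$ be Bernoulli pairs with $u_1>u_2$ and $v_1>v_2$. If $F_{\tau_1}(B_1)\ge F_{\tau_1}(B_2)$ and $F_{\tau_2}(B_1)\le F_{\tau_2}(B_2)$, then $\tau_1\ge\tau_2$.*

*Proof.* (a) The function $\Delta=H_B-H_{P,Q}$ is concave on $[v,u]$, because $E_\gamma(P\|Q)$ is convex in $\gamma$. It is nonpositive outside $(v,u)$. If $\Delta\le0$ everywhere, the hypothesis forces $\Delta=0$. Otherwise, $\{\Delta>0\}$ is an interval $(\gamma_1,\gamma_2)$.

Put $x=\gamma^{\tau_3-\tau_1}$ and $r=(\tau_2-\tau_1)/(\tau_3-\tau_1)$. Let $c_1+c_3x$ be the line that meets $x^r$ at the points corresponding to $\gamma_1,\gamma_2$. Then $c_1,c_3>0$, and $\Delta\cdot(x^r-c_1-c_3x)\ge0$ everywhere. Multiplying by $\gamma^{\tau_1-2}$ and integrating gives

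$$\int\Delta\,\gamma^{\tau_2-2}\ \ge\ c_1\int\Delta\,\gamma^{\tau_1-2}+c_3\int\Delta\,\gamma^{\tau_3-2}\ \ge\ 0 .$$

(b) The function $\Delta=H_{B_1}-H_{B_2}$ is nonpositive up to $v_1$, affine on $[v_1,u_2]$, and nonnegative from $u_2$ on. It therefore changes sign once, at some $\gamma_*$. Consequently,

$$\gamma_*^{-\tau}\big(F_\tau(B_1)-F_\tau(B_2)\big)=\int\Delta(\gamma)\,(\gamma/\gamma_*)^\tau\gamma^{-2}\,d\gamma$$

is strictly increasing in $\tau$. ∎

**Proposition 3.2 (Exact Profiles and Inversion).** *For $\rho:[\frac12,\infty)\to(0,\infty)$, the following are equivalent.*

1. *$\rho$ is the exact profile of a mechanism.*
2. *If a Bernoulli pair satisfies $F_\tau(B)\ge\Psi_\rho(\tau)$ at two real orders, it does so at all orders between them.*
3. *For every real $\tau_0$, some Bernoulli pair $B\in\mathcal S_\rho$ has $F_{\tau_0}(B)=\Psi_\rho(\tau_0)$.*

*In this case, $\rho$ is the 2-cut of $f_\rho$.*

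*Proof.* **Step 1: (1) implies (2).** Apply Lemma 3.1(a) to each pair of the mechanism.

**Step 2: (2) implies (3).** By (B1), some $(u_*,v_*)$ has $F_{\tau_0}=\Psi_\rho(\tau_0)$. Each $u>u_*$ has exactly one partner $v\in(v_*,1)$ giving the same value. Likewise, each $v<v_*$ has exactly one partner $u\in(1,u_*)$. By continuity and strict monotonicity, these pairs form a connected curve $\Gamma$.

Let $\Gamma_+$ consist of the $B\in\Gamma$ with $F_\tau(B)>\Psi_\rho(\tau)$ for some $\tau>\tau_0$. Define $\Gamma_-$ in the same way with $\tau<\tau_0$. Both sets are open in $\Gamma$. They are disjoint: for a pair in both, decreasing $u$ slightly would preserve the two strict inequalities and make $F_{\tau_0}<\Psi_\rho(\tau_0)$, contrary to (2).

Both sets are also nonempty. On the branch $u\to\infty$, the function $H_B/H_B(1)$ is at most $\mathbf 1_{[v_*,u]}$ and is at least $\frac12$ on $[1,u/2]$. For fixed $\tau>\max\{\tau_0,1\}$, this gives

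$$\frac{F_\tau(B)}{\Psi_\rho(\tau_0)}\ge\frac{\int_1^{u/2}\gamma^{\tau-2}\,d\gamma}{2\int_{v_*}^u\gamma^{\tau_0-2}\,d\gamma}\longrightarrow\infty .$$

Since $\Psi_\rho(\tau)$ is finite, $\Gamma_+\neq\emptyset$. The other branch is handled by (B3). By connectedness, some $B\in\Gamma$ lies in neither set, which proves (3).

**Step 3: (3) implies inversion and (1).** Let $p=1-f_\rho$. By Theorem 2.1 and (B1), every $B_\alpha$ lies in $\mathcal S_\rho$, and every Bernoulli pair in $\mathcal S_\rho$ has $F_\tau\le F_\tau(B_\alpha)$ for its own $\alpha$. So (3) gives $\Psi_{f_\rho}=\Psi_\rho$.

To realize $\rho$, we follow the canonical noise construction of Awan and Vadhan (2023). Take an increasing bijection $G:[0,1]\to[\frac12,p(\frac12)]$, and extend it to a bijection $\mathbb R\to(0,1)$ by $G(x+1)=p(G(x))$. Release $\mathrm{Bern}(G(x))$, where $x$ is a sum of records in $[-1,1]$ and adjacency adds or removes one record. This mechanism has exact profile $\rho_{f_\rho}=\rho$. ∎

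**Remark 3.3 (Convexity Does Not Suffice).** Riess et al. state in passing that convexity of $(\tau-1)\rho(\tau)$ characterizes exact profiles. A positive constant $\rho$ is a counterexample: $D_\tau(B)$ is strictly increasing in $\tau$, so (3) fails. Their theorems do not use this statement.

## 4 The Range of the Conversion

For $0<v<u$, consider the mean (Stolarsky, 1975)

$$m_\tau(u,v)=\frac{\int_v^u x^{\tau-1}\,dx}{\int_v^u x^{\tau-2}\,dx},\qquad m_{-\infty}=v,\quad m_{+\infty}=u .$$

For finite $\tau$, this is the expectation of the density proportional to $x^{\tau-2}$ on $[v,u]$. It is homogeneous of degree one and nondecreasing in $u$ and $v$. As $\tau$ grows, it increases strictly and continuously from $v$ to $u$.

Let $f$ be proper, let $\alpha\in(0,1)$, and let $u(\alpha),v(\alpha)$ be the likelihood ratios of $B_\alpha$. They are the slopes of the chords from $(\alpha,p(\alpha))$ to $(0,0)$ and to $(1,1)$. By concavity, both are nonincreasing in $\alpha$, and every supergradient $s$ of $p$ at $\alpha$ lies between them.

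**Definition 4.1 (Tangent Order).** The *tangent order* $\theta(\alpha,s)\in[-\infty,\infty]$ is the unique solution of

$$m_\theta\!\left(\frac{p(\alpha)}\alpha,\ \frac{1-p(\alpha)}{1-\alpha}\right)=s .$$

A proper $f$ is *order-monotone* if $\theta(\alpha,s)\ge\theta(\alpha',s')$ whenever $\alpha<\alpha'$.

Where $p$ is differentiable, we write $\theta(\alpha)$. It suffices to check monotonicity at such points. Indeed, $\theta$ is continuous in $(u,v,s)$ and increasing in $s$, and one-sided derivatives of $p$ are limits of derivatives.

We now compute how $F_\tau$ varies along the curve. We have $F_\tau(B_\alpha)=\alpha\psi(u)+(1-\alpha)\psi(v)$, where $\psi''(x)=x^{\tau-2}$ and $\psi(1)=\psi'(1)=0$. At a point with $p'(\alpha)=s$,

$$\frac{d}{d\alpha}F_\tau(B_\alpha)=\Big[\psi(x)+\psi'(x)(s-x)\Big]_{x=v}^{x=u}=\big(s-m_\tau(u,v)\big)\int_v^ux^{\tau-2}\,dx .\tag{1}$$

This derivative has the sign of $\theta(\alpha)-\tau$.

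**Lemma 4.2 (The Tangent Order Is Active).** *If $f$ is order-monotone and $\tau=\theta(\alpha_0,s)$ is finite, then $F_\tau(B_{\alpha_0})=\Psi_f(\tau)$.*

*Proof.* The function $\alpha\mapsto F_\tau(B_\alpha)$ is locally Lipschitz. By (1), it is nondecreasing before $\alpha_0$ and nonincreasing after it. ∎

**Theorem 4.3 (Range of the Optimal Conversion).** *A proper trade-off function $f$ equals $f_\rho$ for some $\rho:[\frac12,\infty)\to[0,\infty]$ if and only if it is order-monotone. In that case, $f=f_{\rho_f}$.*

*Proof.* **Step 1: Sufficiency.** Every $B_\alpha$ lies in $\mathcal S_{\rho_f}$. Fix $\alpha_0\in(0,1)$ and a supergradient $s$. Let $B'$ be a Bernoulli pair with the same $\alpha_0$ and larger power, so that $u'>u(\alpha_0)$ and $v'<v(\alpha_0)$. By Theorem 2.1, it is enough to show that $B'\notin\mathcal S_{\rho_f}$.

If $\tau=\theta(\alpha_0,s)$ is finite, then $F_\tau(B')>F_\tau(B_{\alpha_0})=\Psi_f(\tau)$ by Lemma 4.2.

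If $\theta(\alpha_0,s)=+\infty$, the supporting line passes through the origin, so $u(\alpha)\le u(\alpha_0)$ for all $\alpha$. By (B2), $\Psi_f(\tau)\le u(\alpha_0)^\tau<F_\tau(B')$ for large $\tau$. The case $-\infty$ follows by (B3).

**Step 2: Every point of $f_\rho$ has an active order.** Let $f=f_\rho$, and let $p$ be differentiable at $\alpha_0$. Take Bernoulli pairs $B^n$ at level $\alpha_0$ whose powers decrease strictly to $p(\alpha_0)$. They lie outside $\mathcal S_\rho$, so there are orders $\tau_n$ with

$$F_{\tau_n}(B^n)>\Psi_\rho(\tau_n)\ge F_{\tau_n}(B_\alpha)\qquad\text{for all }\alpha .$$

Pass to a subsequence with $\tau_n\to\tau_*\in[-\infty,\infty]$.

If $\tau_*$ is finite, then $\alpha_0$ maximizes $F_{\tau_*}(B_\alpha)$, and (1) gives $\theta(\alpha_0)=\tau_*$. If $\tau_*=+\infty$, taking $\tau_n$-th roots and using (B2) gives $u(\alpha)\le u(\alpha_0)$ for all $\alpha$. The tangent at $\alpha_0$ then passes through the origin, so $\theta(\alpha_0)=+\infty$. Likewise, $\tau_*=-\infty$ gives $\theta(\alpha_0)=-\infty$.

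Thus, whenever $\theta(\alpha_0)$ is finite, $\alpha_0$ maximizes $F_{\theta(\alpha_0)}(B_\alpha)$.

**Step 3: Necessity.** Let $\alpha_1<\alpha_2$ be points of differentiability. If $\theta(\alpha_2)=+\infty$, then $p$ is linear on $[0,\alpha_2]$, and $\theta(\alpha_1)=+\infty$. Similarly, $\theta(\alpha_1)=-\infty$ forces $\theta(\alpha_2)=-\infty$.

We may therefore assume that both orders are finite. Then $p$ is affine on neither $[0,\alpha_2]$ nor $[\alpha_1,1]$, so $u(\alpha_1)>u(\alpha_2)$ and $v(\alpha_1)>v(\alpha_2)$. Step 2 and Lemma 3.1(b) give $\theta(\alpha_1)\ge\theta(\alpha_2)$. ∎

The criterion can often be checked without solving for $\theta$.

**Proposition 4.4 (Three Order-Monotone Families).** *Let $G$ be the standard Gaussian, logistic or Laplace distribution function, and let $\mu>0$. The trade-off function with power $p(\alpha)=G(G^{-1}(\alpha)+\mu)$ is order-monotone.*

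*Proof.* These trade-off functions are proper and differentiable on $(0,1)$. The tangent order is $+\infty$ on an initial interval and $-\infty$ on a final interval, possibly empty. Let $I$ be the interval between them.

It suffices to show that $u/p'$ is nondecreasing on $I$. The symmetry of the graph reverses $I$ and sends $u/p'$ to $p'/v$, so $v/p'$ is then nondecreasing too. Since $m_\theta(u/p',v/p')=1$, it follows that $\theta$ is nonincreasing.

At $\alpha=G(x)$, we have $u/p'=R(x+\mu)/R(x)$, where $R=G/G'$. This ratio is nondecreasing when $R$ is log-convex. That covers the Gaussian, where $R(x)=\int_0^\infty e^{xt-t^2/2}dt$, and the logistic, where $R(x)=1+e^x$. For the Laplace distribution, $I$ corresponds to $-\mu<x<0$, where the ratio is $2e^{x+\mu}-1$. ∎

**Corollary 4.5 (Profiles That Certify Gaussian DP).** *Let $g$ be order-monotone and let $\rho$ be a finite exact profile. Then $f_\rho\ge g$ if and only if $\rho\le\rho_g$. In particular, with $\Phi$ the standard normal distribution function, $\rho$ implies $\mu$-Gaussian DP if and only if*

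$$\rho(\tau)\le\sup_{x\in\mathbb R}D_\tau\big(\mathrm{Bern}(\Phi(x+\mu))\,\|\,\mathrm{Bern}(\Phi(x))\big)\qquad\text{for all }\tau\ge\tfrac12 .$$

*Proof.* If $\rho\le\rho_g$, then $f_\rho\ge f_{\rho_g}=g$. If $f_\rho\ge g$, then Proposition 3.2 gives $\rho=\rho_{f_\rho}\le\rho_g$. ∎

## 5 Exactness and Tightness up to a Constant

From now on, fix a mechanism satisfying the standing assumption, and write $\rho=\rho_{\mathcal M}$, $f=f_{\mathcal M}$ and $\delta=\delta_{\mathcal M}$.

**Theorem 5.1 (Characterization of Exactness).** *We have $f_\rho=f$ if and only if $f$ is order-monotone and $\rho$ equals the 2-cut $\rho_f$.*

*Proof.* If both conditions hold, Theorem 4.3 gives $f_\rho=f_{\rho_f}=f$. Conversely, if $f_\rho=f$, then $f$ is order-monotone by Theorem 4.3, and $\rho=\rho_{f_\rho}=\rho_f$ by Proposition 3.2. ∎

To quantify this criterion, define three numbers in $[1,\infty]$:

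* the *loss* $L$, the least constant with $\delta_\rho\le L\delta$ on $[0,\infty)$;
* the *shape defect* $\chi$, the infimum of all $C$ such that $\delta\le\delta_g\le C\delta$ for some order-monotone $g$;
* the *binary defect* $\kappa=\sup_\tau\Psi_\rho(\tau)/\Psi_f(\tau)$.

**Theorem 5.2 (Characterization of Constant-Factor Tightness).** *Every mechanism with a finite profile satisfies*

$$\max\{\chi,\ \kappa/2\}\le L\le\chi\kappa .$$

*Hence the loss is bounded over a family of such mechanisms if and only if both defects are.*

*Proof.* We use *erasure*: keep the output with probability $c$, and otherwise replace it by a new symbol. This multiplies $H$, and hence every $F_\tau$, by $c$.

**Step 1: Upper bound.** Suppose that $\kappa<\infty$ and that $\delta\le\delta_g\le C\delta$ with $g$ order-monotone. Then $\Psi_\rho\le\kappa\Psi_f\le\kappa\Psi_g$. Erasure with $c=1/\kappa$ sends each pair in $\mathcal S_\rho$ into $\mathcal S_{\rho_g}$, where it satisfies $g$ by Theorem 4.3. Since $H=E_\gamma$ for $\gamma\ge1$, we obtain $\delta_\rho\le\kappa\delta_g\le\kappa C\delta$.

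**Step 2: Lower bounds.** Suppose that $L<\infty$. Choosing $g=f_\rho$ gives $\chi\le L$.

Now fix $\tau$. Proposition 3.2 provides a Bernoulli pair $B\in\mathcal S_\rho$ with $F_\tau(B)=\Psi_\rho(\tau)$. After erasure with $c=1/L$, its divergences $E_{e^\varepsilon}$ in both directions are at most $\delta_\rho(\varepsilon)/L\le\delta(\varepsilon)$, so it satisfies $f$. It has three outcomes, and Lemma 2.2 gives $\Psi_\rho(\tau)/L\le2\Psi_f(\tau)$. ∎

### 5.1 Selection and Threshold Mechanisms

We say that scores are *unrestricted* if every two real score vectors within the sensitivity bound occur on some pair of adjacent datasets. This is the usual worst-case model.

**Corollary 5.3 (Tight Classes).** *With unrestricted scores, the optimal conversion is*

1. *exact for the test that reports whether a score plus Gaussian, logistic or Laplace noise exceeds a threshold;*
2. *exact for the exponential mechanism on $m\ge2$ candidates;*
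3. *within a factor $m-1$ in $\delta$ for Gaussian noisy argmax on $m\ge2$ candidates with bounded $\ell_2$-sensitivity.*

*Proof.* (1) The trade-off function is the one in Proposition 4.4, and Lemma 2.2 gives $\kappa=1$.

(2) Let candidate $y$ have probability proportional to $e^{s_y}$, where adjacent scores satisfy $\|s-s'\|_\infty\le\mu/2$. The likelihood ratio of any pair lies in an interval $[v,u]$ with $v<1<u$ and $u/v=e^\mu$. This is the bounded-range property of Durfee and Rogers (2019).

Convexity of $E_\gamma$ gives $H_{P,Q}\le H_B$ for the Bernoulli pair with these ratios. The Bernoulli pairs with $u/v=e^\mu$ are exactly the pairs $B_\alpha$ of the logistic curve $g$ in Proposition 4.4. Hence $\rho\le\rho_g$, and $f\ge f_\rho\ge g$. Sending all but two scores to $-\infty$ yields the logistic threshold test, so $f\le g$.

(3) By post-processing, the mechanism satisfies the Gaussian trade-off function of its noise. Two competing candidates attain this curve in the limit, as in (2). So $\chi=1$, while $\kappa\le m-1$ by Lemma 2.2. ∎

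Harrison and Manurangsi (2025) compute the exact zCDP cost of bounded range, and Chen et al. (2026) show that converting this cost leaves a gap. Part (2) shows that the gap disappears when the whole RDP profile is retained.

Call a pair of $\mathcal M$ *worst-case* if its own trade-off function is $f$.

**Corollary 5.4 (Rigidity of Randomized Response).** *If $\mathcal M$ has a worst-case pair, the conversion is exact if and only if $f$ is the trade-off function of Symmetric Randomized Response.*

*Proof.* Suppose that $f_\rho=f$, and let $(P,Q)$ be a worst-case pair. Choose a Bernoulli pair $B\in\mathcal S_\rho$ with $F_2(B)=\Psi_\rho(2)\ge F_2(P,Q)$. Since $B$ satisfies $f$, we also have $H_B\le H_{P,Q}$. Therefore $H_B=H_{P,Q}$, and symmetry of $f$ forces $uv=1$.

Conversely, for this $f$ the tangent order is $+\infty$ on the first segment and $-\infty$ on the second. Every pair has $H\le H_B$, where $B$ is the pair at the vertex, so $\rho=\rho_f$. ∎

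The converse recovers the exactness result of Riess et al. For the Gaussian mechanism, Proposition 4.4 gives $\chi=1$. The gap that they observe is therefore due entirely to the binary defect.

## 6 Tightness up to Logarithmic Factors

We begin with a closed form for the conversion. Let

$$h=\sqrt{\Psi_\rho(\tfrac12)/2}=\sqrt{2\big(1-e^{-\rho(1/2)/2}\big)}\le\sqrt2$$

be the worst-case Hellinger distance. With $W_\tau(\varepsilon)=\int_1^{e^\varepsilon}x^{\tau-2}dx$, define $d(0)=h$ and, for $\varepsilon>0$,

$$d(\varepsilon)=\min\Big\{h,\ \inf_{\tau\ge1/2}\frac{\Psi_\rho(\tau)}{W_\tau(\varepsilon)}\Big\}=\min\Big\{h,\ \inf_{\tau\ge1/2}\frac{e^{(\tau-1)\rho(\tau)}-1}{\tau\,(e^{(\tau-1)\varepsilon}-1)}\Big\}.$$

For $\tau>1$, the last fraction is an upper bound of Asoodeh et al. (2021). Once the orders in $[\frac12,1]$ and the term $h$ are included, there is a matching lower bound.

**Proposition 6.1 (Closed Form).** *For every finite exact profile and every $\varepsilon\ge0$,*

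$$d(\varepsilon)/31\le\delta_\rho(\varepsilon)\le d(\varepsilon).$$

*Moreover, $\delta(\varepsilon)=0$ implies $d(\varepsilon)=0$.*

*Proof.* Put $\gamma=e^\varepsilon$.

**Step 1: Upper bound and the zero case.** For any pair, $H$ is nonincreasing on $[1,\infty)$, so $E_\gamma\,W_\tau(\varepsilon)\le F_\tau$. Also, $E_\gamma$ is at most the total variation distance, which is at most the Hellinger distance. Hence $\delta_\rho\le d$.

If $\delta(\varepsilon)=0$, then $\gamma>1$ and every pair of $\mathcal M$ has $H(x)\le(\gamma-x)_+$. So $\Psi_\rho(\tau)\le\gamma^\tau/(\tau(\tau-1))$ for $\tau>1$, and letting $\tau\to\infty$ gives $d(\varepsilon)=0$. We may now assume that $\eta:=\delta_\rho(\varepsilon)>0$.

**Step 2: The active order.** Let $p=1-f_\rho$, and let $\alpha_*$ solve $p(\alpha_*)=1-\alpha_*$. By symmetry, $1$ is a supergradient at $\alpha_*$, and $uv=1$ there. Since $m_{1/2}(u,v)=\sqrt{uv}$, we have $\theta(\alpha_*,1)=\frac12$.

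The function $p(\alpha)-\gamma\alpha$ has a maximizer $\alpha\in(0,\alpha_*]$. At this point,

$$\eta=\alpha(u-\gamma),\qquad v<1\le\gamma<u,\qquad uv\ge1 .$$

So $\tau=\theta(\alpha,\gamma)$ is finite, and $\tau\ge\frac12$ by Theorem 4.3.

Let $Z=\int_v^ux^{\tau-2}dx$, and let $\nu$ have density $x^{\tau-2}/Z$ on $[v,u]$. Its mean is $\gamma$. Proposition 3.2 and Lemma 4.2 give

$$\Psi_\rho(\tau)=F_\tau(B_\alpha)\le\int_v^u\big(p(\alpha)-x\alpha\big)x^{\tau-2}\,dx=\eta Z .\tag{2}$$

**Step 3: Bounding $Z$.** The density of $\nu$ is nonincreasing for $\tau\le2$ and log-concave for $\tau\ge2$. In both cases, its distribution function $V$ is log-concave. Jensen's inequality gives the Grünbaum-type bound $\log V(\gamma)\ge\int\log V\,d\nu=-1$. Thus $[1,\gamma]$ or $[v,1]$ has $\nu$-mass at least $1/(2e)$.

In the first case, $Z\le2eW_\tau(\varepsilon)$, and (2) gives $\eta\ge d(\varepsilon)/(2e)$.

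In the second case, $u-\gamma=\int(u-x)\,d\nu\ge(u-1)/(2e)$. Since $uv\ge1$ implies $u-1\ge1-v$,

$$\eta\ge\frac{(1-v)(u-1)}{2e\,(u-v)}\ge\frac{1-v}{4e}.$$

If $v\le\frac12$, then $\eta\ge1/(8e)\ge h/31$. If $v>\frac12$, then $Z\le2e\cdot2^{3/2}(1-v)\le168\,\eta$. Convexity and symmetry of $\Psi_\rho$, together with (2), then give $2h^2\le\Psi_\rho(\tau)\le168\,\eta^2$. So $\eta\ge h/10$. ∎

Let $\hat\delta$ be the smallest function on $(0,\infty)$ such that $\hat\delta\ge\delta$ and $\varepsilon\hat\delta(\varepsilon)$ is log-concave. Note that $\hat\delta\le1$. Let $A=h/\delta(0)\ge1$ be the ratio of the worst-case Hellinger and total variation distances.

For a family of mechanisms, write $X\preceq\delta$ if $X\le C\delta\log^c(e/\delta)$, with constants $C,c\ge 0$ independent of the mechanism and of $\varepsilon$. Such products are read as $0$ when $\delta=0$.

**Theorem 6.2 (Characterization of Logarithmic Tightness).** *For every mechanism with a finite profile and every $\varepsilon>0$,*

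$$\frac{\hat\delta(\varepsilon)}{31}\ \le\ \delta_\rho(\varepsilon)\ \le\ 60\,\hat\delta(\varepsilon)\max\Big\{\log^2\frac e{\hat\delta(\varepsilon)},\ A^2\Big\},\tag{3}$$

*and $A^2$ can be omitted when $\varepsilon\ge2$. Consequently, a family of such mechanisms has $\delta_\rho\preceq\delta$ on $[0,\infty)$ if and only if $\hat\delta\preceq\delta$ and $h\preceq\delta(0)$.*

*Proof.* **Step 1: Lower bound.** The function $W_\tau(\varepsilon)/\varepsilon=\int_0^1e^{(\tau-1)\varepsilon x}dx$ is log-convex. So $\varepsilon d(\varepsilon)$ is an infimum of log-concave functions, and is itself log-concave. Since $d\ge\delta$, we obtain $\hat\delta\le d\le31\delta_\rho$.

**Step 2: Reduction to an integral.** By Proposition 6.1, we may assume that $\delta(\varepsilon)>0$. For $\gamma<1$, we have $H_{P,Q}(\gamma)=\gamma E_{1/\gamma}(Q\|P)$. Therefore, for $\tau\ge\frac12$,

$$\Psi_\rho(\tau)\le\int_0^\infty\delta(t)\big(e^{(\tau-1)t}+e^{-\tau t}\big)dt\le2\int_0^\infty\delta(t)e^{(\tau-1)t}dt .$$

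Substituting $z=(\tau-1)\varepsilon$ gives, for every $z\ge-\varepsilon/2$,

$$\delta_\rho(\varepsilon)\le\frac{2J(z)}{\int_0^1e^{zx}dx},\qquad J(z)=\int_0^\infty\delta(\varepsilon x)e^{zx}dx .\tag{4}$$

Put $D=\hat\delta(\varepsilon)$ and $T=\log(e/D)\ge1$. A supporting line of $t\mapsto\log(t\hat\delta(t))$ at $\varepsilon$ provides a real number $a$ such that

$$\delta(\varepsilon x)\le\min\Big\{1,\ \frac Dx\,e^{-a(x-1)}\Big\}\qquad(x>0).\tag{5}$$

**Step 3: Choice of the order.**

*Case $1\le a\le8T$.* Take $z=a-1$ and split the integral at $x=D$:

$$J(z)\le De^z+De^a\int_D^\infty\frac{e^{-x}}x\,dx\le De^z(1+eT).$$

Since $\int_0^1e^{zx}dx\ge e^z/(1+z)$, inequality (4) gives $\delta_\rho(\varepsilon)\le2aD(1+eT)\le60DT^2$.

*Case $a>8T$.* Take $z=a-a/(2T)>4$ and split at $x=1-T/a>\frac12$:

$$J(z)\le e^{z+1/2}\Big(\frac{e^{-T}}z+\frac{4DT}a\Big).$$

Using $e^{-T}=D/e$ and $z\le a$ in (4), we get $\delta_\rho(\varepsilon)\le15DT$.

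*Case $a<1$ and $\varepsilon\ge2$.* Take $z=-1$. For $x\le1$, (5) gives $\delta(\varepsilon x)\le\min\{1,eD/x\}$. For $x\ge1$, monotonicity gives $\delta(\varepsilon x)\le D$. Hence $J(-1)\le eDT$ and $\delta_\rho(\varepsilon)\le9DT$.

*Case $a<1$ and $\varepsilon<2$.* The function $\delta$ is $1$-Lipschitz, because $E_{e^t}(P\|Q)=\mathbb E_P(1-e^{t-X})_+$ with $X=\log(dP/dQ)$. So $t_0=\delta(0)/2$ satisfies $\delta(t_0)\ge\delta(0)/2$.

If $\varepsilon\le t_0$, then $\delta_\rho(\varepsilon)\le h\le2AD$. Otherwise, (5) gives $\delta(0)^2/4\le t_0\delta(t_0)\le e\varepsilon D$, and the order $\frac12$ yields

$$\delta_\rho(\varepsilon)\le\frac{h^2}{1-e^{-\varepsilon/2}}\le\frac{3.2\,A^2\delta(0)^2}{\varepsilon}\le35A^2D .$$

This proves (3).

**Step 4: The equivalence.** If $\delta_\rho\preceq\delta$, both conditions follow from $\hat\delta\le31\delta_\rho$ and $h\le31\delta_\rho(0)$. Conversely, insert the two conditions into (3), using $\delta(\varepsilon)\le\hat\delta(\varepsilon)$ and $\delta(\varepsilon)\le\delta(0)$ inside the logarithms. At $\varepsilon=0$, use $\delta_\rho(0)\le h$. ∎

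**Remark 6.3 (Log-Concave Privacy Loss).** Suppose that a worst-case pair has a privacy loss with a log-concave density. Then $\delta$ is a convolution of log-concave functions, so $\hat\delta=\delta$. Hence $\delta_\rho\le60\,\delta\log^2(e/\delta)$ for $\varepsilon\ge2$. The hypothesis holds for the Gaussian mechanism and is preserved by products of pairs. This special case is close in spirit to the comparison of tails and Cramér transforms of log-concave measures by Brazitikos and Chasapis (2025).

**Remark 6.4 (Subsampling).** Consider one Poisson-subsampled Gaussian step under add/remove adjacency, with fixed noise and sampling rate $q=e^{-\ell}\to0$. If $\delta_G$ is the Gaussian privacy profile, then $\delta(\varepsilon)=q\,\delta_G\big(\log(1+(e^\varepsilon-1)/q)\big)$ (Balle et al., 2018). So $\delta(q)=\Theta(q)$, while $\delta(1)$ and $\delta(\ell)$ are both $e^{-\Theta(\ell^2)}$.

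Interpolating between $q$ and $\ell$ gives $\hat\delta(1)\ge e^{-O(\ell)}$. By (3), the optimal conversion reports at least $q^{O(1)}$ at $\varepsilon=1$, although the true value is $q^{\Theta(\log(1/q))}$.

**Proposition 6.5 (The Exponent Two Is Optimal).** *There is a constant $c>0$ such that, for all large $n$, some pure-DP mechanism has $\hat\delta=\delta$, $\log(1/\delta(n))=\Theta(n)$ and $\delta_\rho(n)\ge cn^2\delta(n)$.*

*Proof.* Let

$$\delta(t)=\frac{e^{-n-t}\,(1-e^{t-n^2})_+}{t+4e^{-n/2}} .$$

As a function of $\gamma=e^t\ge1$, this is a product of nonnegative, nonincreasing convex functions, so it is convex. Extend it to $\gamma<1$ by $E_\gamma=1-\gamma+\gamma E_{1/\gamma}$. The extension is convex at $1$ when $2\delta'(0)\ge\delta(0)-1$. This holds for large $n$, since $\delta(0)\to0$ and $\delta'(0)\to-1/16$.

Every convex nonincreasing function with $E_0=1$ and $E_\gamma\ge(1-\gamma)_+$ arises from a pair (Zhu et al., 2022). Take the mechanism consisting of this pair and its reverse. It is $n^2$-DP, the function $t\delta(t)$ is log-concave, and $\delta(n)=\Theta(e^{-2n}/n)$.

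We bound $d(n)$ from below using $\Psi_\rho(\tau)\ge\int_0^\infty\delta(t)e^{(\tau-1)t}dt$.

* For $\frac12\le\tau\le2+\frac1n$, the range $t\in[0,1]$ contributes $\Omega(ne^{-n})$, while $W_\tau(n)\le e^{n+1}$.
* For $\tau=2+r$ with $r\ge\frac1n$, the range $t\in[n^2-2,n^2-1]$ contributes $\Omega(n^{-2}e^{-n+r(n^2-2)})$, while $W_\tau(n)\le e^{n+rn}$.

In both cases, $\Psi_\rho(\tau)/W_\tau(n)=\Omega(ne^{-2n})$. Also, $h\ge\delta(0)=\Omega(e^{-n/2})$. Proposition 6.1 completes the proof. ∎

## 7 Conclusion

For mechanisms with a finite RDP profile, we have determined when the optimal conversion of the exact profile is exact, tight up to a constant, and tight up to logarithmic factors. Exactness extends well beyond Randomized Response, but only to mechanisms without a single worst-case pair. The exponential mechanism is one of them.

In practice, Proposition 6.1 estimates the optimal conversion without solving for a privacy region, and Theorem 6.2 indicates when a direct analysis can improve substantially on RDP. Our approximate statements are multiplicative in $\delta$, so they say little when $\delta$ is close to one. Their numerical constants have not been optimized.
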